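\documentclass[9pt,technote]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}[theorem]{\textbf{Lemma}}
\newtheorem{corollary}[theorem]{\textbf{Corollary}}
\newtheorem{definition}{\textbf{Definition}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{On the Unicity Distance and Efficient Recovery of Syndrome-Trellis Stego Keys}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Syndrome-trellis codes are the standard coding tool of modern steganography.
Their stego key contains a permutation of all $N$ pixels. We give an efficient
stego-only attack on a reused key that works even when the messages are
perfectly encrypted. The codes have message rate $1/w$, constraint height $h$
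and a submatrix whose first row is all ones. The attacker is assumed to have
independent unbiased estimates, of bounded variance, of the embedding changes.
The sender uses either the Viterbi algorithm with unknown but widely spread
costs (for example, independent costs with a fixed proportion of wet pixels),
or coset sampling with known change probabilities bounded away from $0$ and
$1/2$. For every key, the attack finds the secret code from $2^{O(hw)}\log N$
objects in time $2^{O(hw)}N^3\log N$. If the code is not an interleaving of
shorter ones and messages have at least $4h^2$ bits, it then reduces each
message to at most $8^h$ candidates. For a uniformly random permutation the
order $\log N$ is optimal. For sampling with a constant change probability,
fixed positive hiding redundancy, a typical submatrix and messages of at least
$2^h$ bits, the known-cover and stego-only unicity distances are both
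$2^{\Theta(h)}\log N$.
\end{abstract}

\section{Introduction}

An attacker of a steganographic system may try to detect the hidden message,
to destroy it, or to extract it. Extraction is the least understood of these
tasks. The message is normally encrypted before embedding, so a correct guess
of the stego key yields nothing recognizable. The key has to be identified from
the traces of embedding alone.

For LSB embedding along a pseudo-random path, Fridrich et al.\ \cite{fgs} did
this by testing every key. Zhang and Li \cite{zl} introduced the unicity
distance of the stego key, which measures how many objects the attacker needs.
They bounded it from below by the key rate divided by the hiding redundancy,
that is, by the gap between hiding capacity and message rate. They also gave a
correlation attack that runs through the key space, and they asked for better
bounds in the stego-only case. Regalia \cite{reg} studied the key equivocation
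of matrix embedding. Ker \cite{ker} and Quach \cite{qua} showed that averaging
residuals over images with a common key locates the payload of LSB and
group-parity embedding without a key search.

These simple embedding methods have since been replaced by the syndrome-trellis
codes (STCs) of Filler, Judas and Fridrich \cite{fjf}. Here each message bit is
a parity of many pixels, the parities overlap, and a secret permutation
scatters them over the image. The extracting attacks on STCs known to us search
for the small submatrix that defines the code, and they recognize it through an
unencrypted message \cite{luo} or partly known plaintext \cite{gan}. K\"ohler et
al.\ \cite{kpb} observed experimentally that dependencies between the changes
reveal the use of the code and its parameters. We know of no earlier attack that
provably recovers a permuted STC from encrypted traffic without searching the
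keys.

In this paper we give such an attack, for codes of length $N$, rate $1/w$ and
height $h$ whose submatrix has an all-ones first row. We assume the residual
model of \cite{zl} in a more general form. The sender may minimize a cost that
the attacker does not know, provided the costs are widely spread. The sender may
instead sample from the coset, provided the change probabilities are known and
bounded away from $0$ and $1/2$. In both cases the secret code is found from
$2^{O(hw)}\log N$ stego objects in time $2^{O(hw)}N^3\log N$
(Theorem~\ref{thm:attack}). The sender spends time of order $2^hN$ on each
object. Hence, for a fixed rate and fixed model constants, the work of the
attacker is polynomial in that of the sender. This holds for every key, so no
choice of pseudo-random generator prevents it. For all but an exponentially
small fraction of the submatrices, and messages of at least $4h^2$ bits, the
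code determines each embedded ciphertext up to $8^h$ candidates
(Theorem~\ref{thm:message}).

We also prove lower bounds for a uniformly random permutation
(Theorem~\ref{thm:lower}). For fixed $h$ and $w$, the unicity distance is
$\Theta(\log N)$. For the sampling embedder with a constant change probability
and fixed positive redundancy, it is $2^{\Theta(h)}\log N$ for typical
submatrices and messages of at least $2^h$ bits. Thus the bound of \cite{zl} has
the right order in $N$, but it can be too small by a factor exponential in $h$.

Permuted convolutional codes have been reconstructed from noisy codewords by
Tixier \cite{tix}, and from a public generator matrix by Landais and Tillich
\cite{lt}. Neither is available here: a stego word lies in a uniformly random
coset, so every parity check is exactly unbiased. We use instead the way in
which the sender chooses a word inside its coset, a kind of leakage familiar
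from lattice signatures \cite{nr}. It lets us test whether a small set of pixels
is a codeword. We then unravel the trellis from its last block, an idea also
used in \cite{lt}.

Sect.~II defines the model and proves the lower bounds. Sect.~III recovers the
code, and Sect.~IV recovers the message from the code. Sect.~V discusses the
limits of the results.

\section{Information-Theoretic Analysis for the Unicity Distance}

\subsection{Notations and Definitions}

Logarithms are binary. We write $H(\cdot)$ for entropy, $H(p)$ for the binary
entropy function and $\KL$ for relative entropy. Fix integers $h\ge1$, $w\ge2$
and $m\ge1$, and put
\[
N=mw,\qquad \ell=2hw .
\]
A set of positions in $\{1,\dots,N\}$ is identified with its indicator vector in
$\F^N$. The space $\F^m$ is identified with the ring $\cR=\F[z]/(z^m)$, row $t$
being the coefficient of $z^t$. The valuation of a nonzero polynomial is its
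lowest exponent.

\medskip
\begin{definition}
A stego key is a pair $K=(\bg,\tau)$. Here $\bg=(g_1,\dots,g_w)$ consists of
binary polynomials of degree less than $h$ with $g_j(0)=1$, and $\tau$ is a
bijection from $\{0,\dots,m-1\}\times\{1,\dots,w\}$ to the positions. The key
defines the $m\times N$ matrix $\bH$ with columns
\[
\bH_{\tau(t,j)}=z^tg_j\in\cR .
\]
The secret code is $\cC=\ker\bH$. Its blocks are the sets
$B_t=\{\tau(t,j):1\le j\le w\}$.
\end{definition}
\medskip

This is the construction of \cite{fjf}. The $g_j$ are the columns of the
$h\times w$ submatrix, and $g_j(0)=1$ says that its first row is all ones. Every
column in $B_t$ has valuation $t$. So the blocks $B_t,\dots,B_{m-1}$ span
$z^t\cR$, and $\bH$ has rank $m$. Each row has at most $hw$ ones.

Let $g=\gcd(g_1,\dots,g_w)$, $f_j=g_j/g$ and $d=\max_j\deg f_j$, so that $d<h$.
Let $\bH^\circ$ be the matrix with columns $z^tf_j$. As $g$ is a unit of $\cR$,
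the matrices $\bH$ and $\bH^\circ$ have the same kernel.

\medskip
\begin{lemma}\label{lem:span}
If $L\ge\max(d,1)$, the polynomials $z^tf_j$ with $0\le t<L$ span the space of
polynomials of degree less than $L+d$.
\end{lemma}
\begin{IEEEproof}
Assume $\deg f_1=d$, and let $\deg P<L+d$. By coprimality, $P=\sum_ju_jf_j$.
Reduce $u_2,\dots,u_w$ modulo $f_1$ and absorb the quotients in $u_1$. Then
$\deg u_j<d\le L$ for $j\ge2$. Hence $\deg(u_1f_1)<L+d$, and $\deg u_1<L$.
\end{IEEEproof}
\medskip

A cover object has a vector of LSBs $\widetilde X\in\F^N$ and costs
$c_1,\dots,c_N\in(0,\infty)$, all independent of the key. We write
$c(e)=\sum_{i\in e}c_i$. As in \cite{zl}, the encrypted message $M$ is uniform
on $\F^m$ and independent of the cover, the costs and the key. The sender
computes $s=M+\bH\widetilde X$, chooses $e$ with $\bH e=s$, and changes the
pixels in $e$. The stego object has LSBs $X=\widetilde X+e$, and the receiver
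obtains $M=\bH X$. Note that $s$ is uniform and independent of the cover and the
costs. The same key is used for all objects, which are i.i.d.\ given the key.

We consider two embedders. Both run on the trellis in $O(2^hN)$ operations.
\begin{itemize}
\item The \emph{Viterbi embedder} \cite{fjf} chooses a solution of $\bH e=s$ of
least cost. Ties may be broken in any way.
\item The \emph{sampling embedder} (see \cite{nk}) chooses a solution with
probability proportional to $2^{-c(e)}$.
\end{itemize}
For the second, put $p_i=1/(1+2^{c_i})$. Let $\pi$ be the product of the
Bernoulli$(p_i)$ laws, and let $Q$ be the law of $\bH e$ when $e\sim\pi$. Given
the costs, the changes of the sampling embedder have the law
\begin{equation}\label{eq:law}
P_K(e)=\frac{\pi(e)}{2^m\,Q(\bH e)} .
\end{equation}

Both rules refer only to the cosets of $\cC$. It is therefore the code that an
attacker can hope to learn.

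\medskip
\begin{definition}
Fix $\bg$, and let $\tau$ be uniform. The stego-only unicity distance $n_1$ is
the least number of stego objects from which some attack outputs $\cC$ with
probability at least $1/2$. The known-cover unicity distance $n_0$ is defined in
the same way for an attacker who also receives the covers and the costs.
\end{definition}
\medskip

Clearly $n_0\le n_1$. We use a success probability in place of the count of
spurious keys in \cite{zl}, because under (\ref{eq:law}) no key is ever excluded
with certainty.

\subsection{Lower Bounds for the Unicity Distance}

We first show that the sampling embedder leaks little about a typical key.

\medskip
\begin{lemma}\label{lem:kl}
Fix $w$ and $0<p<1/2$ with $H(p)>1/w$, and let $p_i=p$ for all $i$. There is
$\alpha_1>0$ such that, for all large $h$ and all $m\ge2^h$,
\[
\KL(P_K\|\pi)\le N2^{-\alpha_1h}
\]
holds for every $\tau$ and all but a fraction $2^{-\alpha_1h}$ of the $\bg$.
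\end{lemma}
\begin{IEEEproof}
Let $Q_0$ be the uniform law on $\F^m$. We bound $\KL(Q\|Q_0)$ first, and then
pass to the reverse divergence.

Let $e\sim\pi$ and $s=\bH e$. Let $\bH'$, $\pi'$ and $s'$ be the corresponding
objects for the same $\bg$ and message length $h$. Put
\[
\eta=1-H(s'_{h-1}\mid s'_0,\dots,s'_{h-2}).
\]
For $t\ge h-1$, condition on the restriction of $e$ to $B_0,\dots,B_{t-h}$. This
fixes $s_0,\dots,s_{t-h}$, and makes $(s_{t-h+1},\dots,s_t)$ a known translate
of a copy of $s'$. Conditioning reduces entropy, so
$H(s_t\mid s_0,\dots,s_{t-1})\ge1-\eta$. The chain rule gives
\begin{equation}\label{eq:forward}
\KL(Q\|Q_0)=m-H(s)\le h+m\eta .
\end{equation}

Next we average $\eta$ over $\bg$. Fix $\theta$ with $1/w<\theta<H(p)$, and let
$\pi_1$ be $\pi'$ restricted to the words of probability at most
$2^{-hw\theta}$. By Hoeffding's inequality the omitted mass $\epsilon$ is
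$2^{-\Omega(h)}$. Let $Q_1$ be the image of $\pi_1$ under $\bH'$, and put
$\widehat\pi_1(y)=\sum_e\pi_1(e)(-1)^{y\cdot e}$. Using $1-H(q)\le|1-2q|$, then
the Cauchy--Schwarz inequality and Parseval's identity, we get
\begin{align*}
\eta&\le\epsilon+\sum_{x\in\F^{h-1}}|Q_1(x,0)-Q_1(x,1)|\\
&\le\epsilon+\Big(\sum_{\xi\in\F^h:\ \xi_{h-1}=1}
\widehat\pi_1(\xi\bH')^2\Big)^{1/2}.
\end{align*}
Fix such a $\xi$. The coordinate $(t,j)$ of $\xi\bH'$ is the coefficient of
$z^{h-1-t}$ in $g_j$, plus a combination of lower coefficients of $g_j$. So for
uniform $\bg$, the $(h-1)w$ coordinates with $t<h-1$ are jointly uniform, and
the others equal $1$. (This triangular property of Toeplitz codes is also used
in \cite{sh}.) Therefore
\begin{align*}
\E_{\bg}\,\widehat\pi_1(\xi\bH')^2
&\le2^{-(h-1)w}\sum_y\widehat\pi_1(y)^2\\
&=2^w\sum_e\pi_1(e)^2\le2^{w-hw\theta}.
\end{align*}
Hence $\E_{\bg}\,\eta\le\epsilon+2^{(h+w-hw\theta)/2}=2^{-\Omega(h)}$. By
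Markov's inequality, $\eta\le2^{-\Omega(h)}$ outside a fraction $2^{-\Omega(h)}$
of the $\bg$.

Finally, replace $\bH$ by $\bH^\circ$. This permutes the syndromes, so it
changes neither $P_K$ nor $\KL(Q\|Q_0)$. Put $F(s)=\log(2^mQ(s))$. Then
$\E_QF\ge0$, and (\ref{eq:law}) gives
\[
\KL(P_K\|\pi)=-\E_{Q_0}F\le\E_QF-\E_{Q_0}F .
\]
Adding a column to $s$ changes $F$ by at most $\lambda=\log\frac{1-p}{p}$. By
Lemma~\ref{lem:span} with $L=h$, each $z^t$ is a sum of at most $hw$ columns. So
$F$ is $hw\lambda$-Lipschitz for the Hamming distance on $\F^m$. Marton's
inequality \cite{mar} states that any law $Q$ on $\F^m$ can be coupled with
$Q_0$ so that the expected Hamming distance is at most $\sqrt{m\,\KL(Q\|Q_0)}$.
With (\ref{eq:forward}) this yields
\[
\KL(P_K\|\pi)\le h\lambda N\sqrt{h/m+\eta},
\]
and the lemma follows because $m\ge2^h$.
\end{IEEEproof}

\medskip
\begin{theorem}\label{thm:lower}
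Let $N\ge(3w)^4$.

(a) For every $\bg$ and every embedder, $n_0\ge\frac1{10}\log N$.

(b) Fix $w$ and $0<p<1/2$ with $H(p)>1/w$. There is $\alpha>0$ such that, for
all large $h$ and all $m\ge2^h$, the sampling embedder with $p_i=p$ for all $i$
has
\[
n_0\ge2^{\alpha h}\log N
\]
for all but a fraction $2^{-\alpha h}$ of the $\bg$.
\end{theorem}
\begin{IEEEproof}
A permutation of the positions that preserves $\cC$ acts on the columns by an
invertible linear map. This map is determined by the images of $m$ positions
whose columns form a basis. Given the map, each position has at most $w$
possible images, since equal columns lie in one block. So there are at most
$N^mw^N$ such permutations. Thus $\cC$ is uniform on a set of codes whose size
has logarithm at least
\[
\log\frac{N!}{N^mw^N}\ge N\Big(\tfrac12\log N-\log3w\Big)\ge\tfrac14N\log N .
\]
Let $I$ be the mutual information between $\tau$ and the data from $n$ objects.
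By Fano's inequality, success with probability $1/2$ requires
\[
I\ge\tfrac18N\log N-1\ge\tfrac1{10}N\log N .
\]
Given the covers and costs, the key affects the data only through the $n$
vectors $e$. So $I\le nN$, which proves (a).

In case (b), these vectors are independent of the covers and have the law $P_K$.
The law $\pi$ does not depend on $\tau$, so $I\le n\max_\tau\KL(P_K\|\pi)$. Now
apply Lemma~\ref{lem:kl} and take $\alpha=\alpha_1/2$.
\end{IEEEproof}
\medskip

Part (a) is a form of the counting bound of \cite{zl}. In (b), the quantity
$H(p)-1/w$ is the hiding redundancy at change rate $p$. For a key of
$\Theta(N\log N)$ bits and fixed redundancy, the bound of \cite{zl} is
$O(\log N)$ whatever the height.

\section{Extracting Attack on the Secret Code}

In this section only $\cC$ matters. We therefore replace $\bH$ by $\bH^\circ$,
and all rows and columns refer to that matrix. The attacker knows $h$, $w$, $m$
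and the constants $\sigma$ and $\beta$ or $\kappa$ introduced below, but neither
$\bg$ nor $\tau$.

\subsection{A Model of the Stego Objects' Noise}

We make the following assumption about the stego objects.

\medskip
\noindent\textbf{(R)} From each stego object the attacker can compute residuals
$Y_1,\dots,Y_N$. Given $(c,e)$ they are independent, and $Y_i$ has mean $e_i$
and variance at most $\sigma^2$.
\medskip

In the model of \cite{zl}, $Y_i$ is normal with mean $e_i$ and variance
$\sigma^2$. Condition (R) allows any noise law, and the law may vary with the
pixel and with the costs.

As an exact example, consider LSB replacement in i.i.d.\ pixels with a known law
$P$. Suppose that the costs and the tie-breaking are independent of the pixel
values, and that $P(2k)\ne P(2k+1)$ for some $k$. Then (R) holds with
\[
Y_i=\frac{\mathbf1\{\text{stego pixel $i$ equals }2k\}-P(2k)}{P(2k+1)-P(2k)} .
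\]
With a known cover, (R) holds with $\sigma=0$.

We also assume one of two conditions on the sender.

\medskip
\noindent\textbf{(V)} The Viterbi embedder is used. There are $a,b,\beta>0$ with
$b>\ell a$ such that
\[
\Pr\{c_i\le a\text{ on }S,\ c_i\ge b\text{ on }S'\}\ge\beta^{|S|+|S'|}
\]
for all disjoint $S,S'$ with $|S|+|S'|\le4\ell$. The attacker does not need the
costs.

\medskip
\noindent\textbf{(S)} The sampling embedder is used. The attacker knows the
$p_i$, and $\kappa\le p_i\le\frac12-\kappa$ for a constant $\kappa>0$.
\medskip

Condition (V) holds for independent costs if each pixel is cheap with
probability at least $\beta$, and wet with probability at least $\beta$. Here
``wet'' means a very large finite cost. It also holds for i.i.d.\ costs whose
support is unbounded or comes arbitrarily close to $0$, with $\beta$ depending
on $\ell$. Condition (S) includes the case of Hamming distortion, where all
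$p_i$ are equal.

\subsection{Accordant Advantage}

In \cite{zl} the accordant advantage is a gap in expectation that separates the
correct key from the spurious ones. We need such a gap for small sets of pixels,
so that the key can be learned piece by piece.

For a set $S$, let $T(S)$ be the set of positions whose columns share a nonzero
row with some column of $S$. It contains $S$. Call $S$ \emph{local} if
$|S|\le\ell$ and $|T(S)|\le4\ell$. Subsets of local sets are local. Call $S$
\emph{independent} if its columns are linearly independent.

\medskip
\begin{lemma}\label{lem:vit}
Assume (R) and (V). Let $S$ be local and put $Z_S=\prod_{i\in S}Y_i$. Then
$\E Z_S^2\le(1+\sigma^2)^\ell$, and
\[
\begin{cases}
\E Z_S=0&\text{if $S$ is dependent},\\
\E Z_S\ge(\beta/2)^{4\ell}&\text{if $S$ is independent}.
\end{cases}
\]
\end{lemma}
\begin{IEEEproof}
Condition (R) gives the bound on the second moment, and it gives
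$\E Z_S=\Pr\{S\subseteq e\}$. A cheapest solution cannot contain a nonzero
codeword, because removing that codeword would lower the cost. This settles the
dependent case.

Let $S$ be independent and put $T=T(S)$. With probability at least $\beta^{|T|}$
the costs are at most $a$ on $S$ and at least $b$ on $T\setminus S$. Fix such
costs. Let $V$ be the span of the columns in $T$. For each coset $\Omega$ of $V$
in $\F^m$, let $e_\Omega$ be a cheapest word that is disjoint from $T$ and has
its syndrome in $\Omega$. Such words exist because $\bH$ is onto. Put
\[
s_\Omega=\bH(e_\Omega+S)\in\Omega .
\]

Let $e$ be any cheapest solution of $\bH e=s_\Omega$. The word $e\setminus T$
has its syndrome in $\Omega$, so $c(e\setminus T)\ge c(e_\Omega)$. Since
$c(e)\le c(e_\Omega)+c(S)$, it follows that
\[
c(e\cap T)\le c(S)\le\ell a<b .
\]
Thus $e$ avoids $T\setminus S$. The codeword $e+e_\Omega+S$ is then the disjoint
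union of $S\setminus e$ and a set outside $T$. The columns of these two sets
have no nonzero row in common, so $S\setminus e$ is itself a codeword. It is
empty because $S$ is independent.

We have shown that $S\subseteq e$ for at least one syndrome in every coset of
$V$. As the syndrome is uniform, this event has conditional probability at least
$1/|V|\ge2^{-|T|}$.
\end{IEEEproof}
\medskip

Independence tests decide whether a local set $u$ is a codeword. While $u$ is
dependent, find a minimal dependent subset by trying to delete each element in
turn, and remove that subset from $u$. Over $\F$ a minimal dependent set is a
codeword, so the removal preserves the syndrome. The original set is a codeword
if and only if the process ends with the empty set. This takes at most
$(\ell+1)^2$ tests.

The sampling embedder gives positive probability to every word, so it needs a
different statistic. Put
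\[
\lambda_i(y)=(1-y)\frac{p_i}{1-p_i}+y\,\frac{1-p_i}{p_i},\qquad
\Lambda_u=\prod_{i\in u}\lambda_i(Y_i).
\]

\begin{lemma}\label{lem:samp}
Assume (R) and (S), and let $|u|\le\ell$. Then
$\E\Lambda_u^2\le(1+\sigma^2)^\ell\kappa^{-2\ell}$, and
\[
\begin{cases}
\E\Lambda_u=1&\text{if }u\in\cC,\\
\E\Lambda_u\ge1+\kappa^\ell&\text{if }u\notin\cC .
\end{cases}
\]
\end{lemma}
\begin{IEEEproof}
Condition on the costs. The slope of $\lambda_i$ and its values at $0$ and $1$
are at most $1/\kappa$, which gives the second moment. Since $\lambda_i$ is
affine, (R) shows that the mean of $\Lambda_u$ given $e$ is $\pi(e+u)/\pi(e)$.
Put $v=\bH u$. By (\ref{eq:law}),
\begin{equation}\label{eq:ratio}
\E\Lambda_u=\sum_e\frac{\pi(e+u)}{2^mQ(\bH e)}
=2^{-m}\sum_s\frac{Q(s+v)}{Q(s)} .
\end{equation}
This equals $1$ if $v=0$.

Otherwise choose a row $t$ with $v_t=1$, and let $T$ be the support of that row,
so $|T|\le hw$. Let $V$ be the span of $v$ and the columns in $T$, and let
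$\Omega$ be a coset of $V$. Under $\pi$, the event $\bH e\in\Omega$ depends only
on the coordinates outside $T$, while $(\bH e)_t$ depends only on those in $T$.
Hence
\[
\sum_{s\in\Omega}(-1)^{s_t}Q(s)=\rho\sum_{s\in\Omega}Q(s),\qquad
\rho=\prod_{i\in T}(1-2p_i).
\]
Split $\Omega$ into pairs $\{s,s+v\}$ with $s_t=0$. At least one pair satisfies
\[
Q(s)-Q(s+v)\ge\rho\,\big(Q(s)+Q(s+v)\big).
\]
A pair with values $x,y$ contributes $2+(x-y)^2/(xy)$ to the last sum in
(\ref{eq:ratio}). This is always at least $2$, and for the pair just found it is
at least $2+4\rho^2$. The same holds in every coset. Since
$\rho\ge(2\kappa)^{|T|}$ and $|V|\le2^{|T|+1}$,
\[
\E\Lambda_u-1\ge\frac{4\rho^2}{|V|}\ge2(2\kappa^2)^{|T|}\ge\kappa^\ell .
\]
Averaging over the costs completes the proof.
\end{IEEEproof}

\subsection{Correlation Attack}

Testing all sets of size $\ell$ would take time $N^{\Theta(hw)}$. We avoid this
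by starting at the end of the trellis, where the truncated columns of a block
coincide. After that, each test involves only two unknown positions.

In both lemmas the statistic has second moment at most some $\Gamma$. Its mean
is either a known value $\mu$ or at least $\mu+\gamma$. The parameters are
\[
\begin{array}{llll}
\text{(V):}&\mu=0,&\gamma=(\beta/2)^{4\ell},&\Gamma=(1+\sigma^2)^\ell,\\[2pt]
\text{(S):}&\mu=1,&\gamma=\kappa^\ell,&\Gamma=(1+\sigma^2)^\ell\kappa^{-2\ell}.
\end{array}
\]
Let $\delta$ be the permitted probability of failure, and put
$J=N^32^\ell(\ell+1)^2$.

\medskip
\noindent\emph{\textbf{Algorithm -- Correlation Attack on an STC}}

\smallskip
\noindent\emph{Step 0.} Form $k=\lceil8\ln(J/\delta)\rceil$ groups of
$\lceil16\Gamma/\gamma^2\rceil$ stego objects. To test a statistic, compare its
average in each group with $\mu+\gamma/2$ and take a majority vote. Decide
membership in $\cC$ from such tests as in Sect.~III-B. Put $U=\emptyset$.

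\smallskip
\noindent\emph{Step 1.} The set $U$ is a union of layers, one from each previous
round. Let $W$ be the union of the most recent layers, taking just enough of
them to include $h$ blocks. If $U$ has fewer than $h$ blocks, put $W=U$.

\smallskip
\noindent\emph{Step 2.} For all distinct $i,j\notin U$ and all $S\subseteq W$,
test whether $\{i,j\}\cup S\in\cC$. Call $i$ and $j$ partners if some $S$
passes.

\smallskip
\noindent\emph{Step 3.} Each position with $w-1$ partners forms a block together
with them. These blocks are the new layer. In each of them choose a
representative $i$. For every other member $j$, store one word $\{i,j\}\cup S$
that passed the test. Add the layer to $U$.

\smallskip
\noindent\emph{Step 4.} If $U$ contains all positions, output the blocks and the
stored words. Otherwise return to Step 1.

\smallskip
The algorithm stops with failure if a layer is empty, if its blocks overlap, or
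if $W$ has more than $2h-2$ blocks.

\medskip
\begin{theorem}\label{thm:attack}
Assume (R) and either (V) or (S). There is a constant $A$, depending only on
$\sigma$ and on $\beta$ or $\kappa$, with the following property. For every key
and every $0<\delta\le1/2$, the algorithm outputs a basis of $\cC$ and the
unordered partition into blocks with probability at least $1-\delta$. It uses at
most
\[
A^{hw}\log(N/\delta)
\]
stego objects and at most $A^{hw}N^3\log(N/\delta)$ arithmetic operations.
\end{theorem}
\begin{IEEEproof}
First suppose that all tests are answered correctly. Let $\nu$ be the least
valuation of a nonzero difference $f_j+f_{j'}$, so that $1\le\nu\le d$. If all
$f_j$ are equal, put $\nu=\infty$. We show by induction that each round starts
with $U=B_t\cup\dots\cup B_{m-1}$ for some $t\le m$, and finds exactly the
blocks $B_{t'}$ with $t-\nu\le t'<t$. The first round has $t=m$.

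We claim that $i,j\notin U$ are partners if and only if
\begin{equation}\label{eq:partner}
\bH_i+\bH_j\in z^t\cR .
\end{equation}
The condition is necessary because the columns of $W$ lie in $z^t\cR$.
Conversely, assume (\ref{eq:partner}). Both columns have valuation less than
$t$, so their valuations agree, and $i,j$ lie in one block $B_{t'}$ with $t'<t$.
Their sum is therefore $z^tP$ with $\deg P<d$. If $W=U$, this is in the span of
$W$. Otherwise $W$ contains $B_t,\dots,B_{t+h-1}$, and the same conclusion
follows from Lemma~\ref{lem:span}. This proves the claim.

In particular, partners always lie in one block. A position in $B_{t'}$ has
$w-1$ partners exactly when all differences $z^{t'}(f_j+f_{j'})$ are divisible
by $z^t$, that is, when $t'+\nu\ge t$. This completes the induction.

The algorithm stores $N-m$ codewords. The word stored for $j$ contains $j$, the
representative of its block, and otherwise only positions from earlier rounds.
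These words are thus linearly independent, and they form a basis of $\cC$.

Next we check that the tested sets are local. If $\nu=\infty$, there is one
round, and $W$ is empty. Otherwise each layer has at most $\nu\le h-1$ blocks,
so $W$ consists of at most $2h-2$ consecutive blocks. A tested set therefore has
at most $2+(2h-2)w\le\ell$ positions. Two columns share a row only if their
block indices differ by at most $h-1$. Hence, for a tested set $u$,
\[
|T(u)|\le w(4h-4)+2w(2h-1)\le4\ell .
\]
So Lemma~\ref{lem:vit} or Lemma~\ref{lem:samp} applies to every statistic of
this error-free run.

There are at most $m$ rounds, each with at most $N^22^\ell$ membership tests.
The error-free run thus uses at most $J$ statistics, and their list is
determined by the key. By Chebyshev's inequality, a group votes wrongly on a
given statistic with probability at most $1/4$. By Hoeffding's inequality, the
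majority is wrong with probability at most $\exp(-k/8)\le\delta/J$. With
probability at least $1-\delta$ all answers on the list are correct, and then
the actual run coincides with the error-free one.

Finally, $\Gamma/\gamma^2$ is exponential in $\ell$, and each statistic takes
$O(\ell)$ operations per object. This gives the stated bounds.
\end{IEEEproof}
\medskip

Theorems \ref{thm:lower} and \ref{thm:attack} together determine the order of
the unicity distance.

\medskip
\begin{corollary}\label{cor:unicity}
Assume (R) with a fixed $\sigma$.

(a) Fix $h$ and $w$, and assume (V) with a fixed $\beta$ or (S) with a fixed
$\kappa$. For every $\bg$, both $n_0$ and $n_1$ are $\Theta(\log N)$.

(b) Under the hypotheses of Theorem~\ref{thm:lower}(b), there are constants
$\alpha,\alpha'>0$ such that
\[
2^{\alpha h}\log N\le n_0\le n_1\le2^{\alpha'h}\log N
\]
for all but a fraction $2^{-\alpha h}$ of the $\bg$.
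\end{corollary}

\section{Extracting the Embedded Message}

The code alone gives the message only up to an invertible linear map. To hand
the actual ciphertext to a cryptanalyst, we must order the blocks and identify
the rows. We now distinguish $\bH$ from $\bH^\circ$ again.

Call $\bg$ \emph{interleaved} if all $f_j$ lie in $\F[z^r]$ for some $r\ge2$. In
that case $\cC$ is a direct sum of $r$ codes, one for each residue class of
block indices. Such submatrices are rare. For given $r$ and $k=\deg g$, there
are at most $2^{k+w(h-1-k)/2}\le2^{w(h-1)/2}$ of them. So they form a fraction
at most $h^22^{-w(h-1)/2}$ of all $\bg$.

\medskip
\begin{theorem}\label{thm:message}
Suppose that $\bg$ is not interleaved and that $m\ge4h^2$. From $\cC$ and the
unordered partition into blocks, one can compute the order of the blocks and the
rows $2h,\dots,m-1$ of $\bH^\circ$ in time $(hw)^{O(1)}N^3$. For any stego object
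made with the key, these rows give a list of at most $8^h$ words that contains
$M$. If $g=1$, they give all but the first $2h$ bits of $M$.
\end{theorem}
\begin{IEEEproof}
Choose one representative from each block. Their columns have distinct
valuations, so they form a basis of $\cR$. The expansion of any other column in
this basis is found from $\cC$ by Gaussian elimination. Draw an arrow from a
block $B$ to a block $B'$ if the representative of $B'$ occurs in the expansion
of some column of $B$.

A family of blocks is closed under arrows exactly when the rank of its columns
equals the number of its blocks. This property does not depend on the
representatives, so neither does reachability. For the analysis we may therefore
use the representatives $z^tf_1$.

Let $E$ be the set of positive exponents that occur in at least one of the power
series $\phi_j=f_j/f_1$. Let $\Sigma$ be the set of finite sums of elements of
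$E$, including $0$. Since $z^tf_j=\phi_j\cdot z^tf_1$, the block $B_{t'}$ is
reachable from $B_t$ if and only if $t'-t\in\Sigma$.

The $f_j$ are not all equal, so $E$ has a least element $\nu\le d$. We claim
that the elements of $E\cap[1,2d]$ have greatest common divisor $1$. Suppose
that some $r\ge2$ divides them all. Let $G_j$ consist of the terms of $f_j$
whose exponents are divisible by $r$. Keeping only such terms in
$\phi_jf_1=f_j$ gives $\phi_jG_1\equiv G_j$ modulo $z^{2d+1}$. Multiplying by
$f_1$ gives $f_jG_1\equiv G_jf_1$. Both sides have degree at most $2d$, so
\[
f_jG_1=G_jf_1\qquad(1\le j\le w).
\]
The $f_j$ are coprime, so $f_1$ divides $G_1$. Since $G_1\ne0$ and
$\deg G_1\le\deg f_1$, we get $G_1=f_1$. Then $G_j=f_j$ for all $j$, and $\bg$
is interleaved. This contradiction proves the claim.

It follows that every residue modulo $\nu$ is represented by a sum of at most
$\nu-1$ elements of $E\cap[1,2d]$. Hence $\Sigma$ contains every integer that is
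at least $2h^2$. Let $\psi(t)$ be the number of blocks from which $B_t$ is
reachable, minus the number of blocks reachable from $B_t$. The attacker can
compute this number for each block. We have
\[
\psi(t+1)-\psi(t)=\mathbf1\{t+1\in\Sigma\}+\mathbf1\{m-1-t\in\Sigma\}\ge1,
\]
because one of $t+1$ and $m-1-t$ is at least $m/2\ge2h^2$. Sorting by $\psi$
therefore gives the true order of the blocks.

Now let $2h\le t<m$. Every word of the dual code $\cC^\perp$ is $\xi\bH^\circ$
for a unique $\xi\in\F^m$. It vanishes on the blocks after $B_t$ exactly when
$\xi_k=0$ for all $k>t$. By Lemma~\ref{lem:span} with $L=t-d$, it vanishes on
the blocks before $B_{t-d}$ exactly when $\xi_k=0$ for all $k<t$. Thus row $t$
of $\bH^\circ$ is the only nonzero dual word supported on
$B_{t-d}\cup\dots\cup B_t$. To find it without knowing $d$, increase $k$ from
$0$ until a nonzero dual word supported on $B_{t-k}\cup\dots\cup B_t$ appears.
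Each trial is a linear system with at most $hw$ unknowns.

These rows give $\bH^\circ X$ apart from its first $2h$ coefficients, and
$M=g\cdot\bH^\circ X$ in $\cR$. There are $2^{2h}$ choices for the missing
coefficients and at most $2^{h-1}$ choices for $g$. The list therefore has at
most $8^h$ entries.
\end{IEEEproof}
\medskip

Some list is unavoidable, since the submatrices $(g_j)$ and $(f_j)$ define the
same cosets. The size of our list does not depend on $N$. Thus the search for
the encryption key, which \cite{zl} sought to separate from the search for the
stego key, has to be repeated at most $8^h$ times.

\section{Conclusion}

Under the residual model (R) and either (V) or (S), a reused syndrome-trellis
key gives only polynomial protection against extraction at a fixed rate. The
permutation, despite its $\Theta(N\log N)$ bits, forces only $\Theta(\log N)$
observations. Encrypting the message does not prevent the attack. For the
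sampling embedder, the protection grows exponentially with the constraint
height, as does the work of the sender.

The results are asymptotic. The factor $A^{hw}$ in our analysis is far too large
for a practical attack at the usual heights, and we report no experiments. The
attack needs objects of one size and one message length under one key, so it
does not apply when a fresh permutation is derived for each object.

Three cases remain open. The Viterbi embedder with constant or narrowly spread
costs is not covered by (V). The exponential lower bound in $h$ is proved only
for the sampling embedder. Finally, we have not treated rates other than $1/w$,
for which submatrices of two widths are mixed.

\end{document}
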